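# The Exact Price of Distribution-Free Screening, and How the Pool Lowers It

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening algorithm that must certify, from $n$ labeled examples, that its shortlists contain $k$ qualified candidates in expectation has to shortlist more people than an oracle would. We determine the leading term of this excess, constant included, for continuous and for binned monotone classifiers. The lower bounds hold at each fixed distribution, and we match them with algorithms that are valid in finite samples for all distributions.

Deciding on each candidate separately is optimal when the distribution is known, but we show that it can be strictly suboptimal once the policy is learned. For smooth classifiers, a pool of $m\gg\sqrt n$ unlabeled candidates is worth as much as exact knowledge of the score distribution, and we compute the whole transition at $m\asymp\sqrt n$. For binned classifiers, a pool of bounded size suffices. In a noiseless example, looking at one other candidate lowers the optimal excess from order $m/\sqrt n$ to order $m/n$.

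## 1 Introduction

In hiring, clinical recruitment and retrieval, every shortlisted candidate costs a detailed evaluation. A guarantee on the quality of a shortlist is therefore paid for in additional evaluations, and one would like to know how many of them are unavoidable.

Wang, Joachims and Gomez Rodriguez [1] ask for a policy whose shortlists, taken from random pools of $m$ candidates, contain $k$ qualified candidates in expectation. This must hold with probability $1-\alpha$ over $n$ calibration examples, whatever the distribution. Their algorithm, Calibrated Subset Selection (CSS), applies one learned threshold to all pools. It overshoots the target by $O(m/\sqrt n)$ qualified candidates, and they give no lower bound in terms of $n$.

They also show [1, Appendix A.1] that every policy has a *pool-independent* counterpart with the same expected size and quality, and infer that such policies suffice. However, the counterpart depends on the unknown distribution. The expected quality of a general policy is a polynomial of degree $m$ in that distribution. Unlike a linear function, it can be made locally insensitive to errors in the estimated law of the scores, so that it needs a smaller safety margin. This paper determines how much can be saved in this way.

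**Our Contributions.** The margin covers two sources of error: label noise, with standard deviation $\sigma_Y$, and the composition of the population, with standard deviation $\sigma_X$. Up to a common explicit factor of order $m/\sqrt n$, the optimal excess is as follows.

| Setting | Optimal excess |
|---|---|
| Pool-independent policies, any $m$ | $\sqrt{\sigma_Y^2+\sigma_X^2}$ |
| Smooth classifier, $m\ll\sqrt n$ | $\sqrt{\sigma_Y^2+\sigma_X^2}$ |
| Smooth classifier, $m\asymp\sqrt n$ | strictly intermediate, Eq. (2) |
| Smooth classifier, $m\gg\sqrt n$ | $\sigma_Y$ |
| Binned classifier, fixed $m$ | $\sqrt{\sigma_Y^2+\sigma_m^2}$, Eq. (3) |
| Binned classifier, $m$ above a constant | $\sigma_Y$ |

More generally, if the oracle's cost curve departs from its tangent at order $p>1$, the transition occurs at $m\asymp n^{1/p}$. We obtain the exact constant for every $p$.

**Further Related Work.** The guarantee of [1] is of the training-conditional kind studied in conformal prediction and risk control [2, 3]. Later work on screening addresses within-group fairness [4]. Recent lower bounds for related tasks concern the labels needed to audit a fixed candidate set [5] and minimax rates under class-conditional error constraints [6].

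The closest method is semi-supervised risk control [7], which builds on prediction-powered inference [8, 9]. It tunes a per-instance rule with $N$ additional unlabeled examples. Our variance decomposition and our weighted control variate come from this literature and from semi-supervised mean estimation [10]. We show that, for screening, no such method can remove $\sigma_X$ while $N=O(n)$. Our policies remove it with pools that are a vanishing fraction of $n$. The difference is that the guarantee averages over the pool, so the sampling noise of the pool needs no confidence margin.

Letting one decision depend on the other instances in a batch goes back to Robbins [11]. Our lower bounds use Pratt's idea of turning validity at alternatives into a cost at one distribution [12]. Our confidence set spends a small part of its error budget on nuisance directions, as in Berger and Boos [13]. To our knowledge, the separation between pool-dependent and pool-independent learning is new, as are the critical pool sizes and the constants (2) and (3).

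## 2 Problem Formulation

We identify a candidate with the score $X$ given by a fixed classifier with known range $\mathcal S\subseteq[0,1]$. The label $Y\in\{0,1\}$ indicates qualification. For a law $P$ of $(X,Y)$, let $\eta(x)=P(Y=1\mid X=x)$. We call $P$ *monotone* if $\eta$ is nondecreasing.

A policy $\pi$ sees the scores of $m$ i.i.d. candidates and makes possibly random decisions $S_i\in\{0,1\}$. Its size and quality are
$$C_P(\pi)=\mathbb E\sum_i S_i,\qquad Q_P(\pi)=\mathbb E\sum_i S_iY_i .$$
Shuffling the pool first changes neither quantity and ensures that equal scores are treated equally. A policy is *pool-independent* if it shortlists candidate $i$ with a probability that depends only on $X_i$.

We fix $q=k/m\in(0,1)$, $\alpha\in(0,\frac12)$ and $\beta\in(0,\frac12]$. We let $n\to\infty$ with $m=m_n\ge2$, and write $M=m-1$.

**Definition 2.1.** An algorithm maps $n$ i.i.d. labeled examples, possibly at random, to a policy $\hat\pi$. It is *valid* if $\Pr_{P'}(Q_{P'}(\hat\pi)\ge k)\ge1-\alpha$ for every $n$ and every $P'$ with $\mathbb E_{P'}Y\ge q$.

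We evaluate algorithms at a fixed monotone $P$ with $\mathbb EY>q$. Define the convex function
$$K(y)=\min\{\mathbb E s(X):\ 0\le s\le1,\ \mathbb E[\eta s]\ge y\},\qquad 0\le y\le \mathbb EY.$$
An oracle that knows $P$ needs size $mK(q)$. We study the two kinds of classifier considered in [1].

**Definition 2.2.** $P$ is *regular of order* $p>1$ if $X$ is nonatomic and, for some $\tau,c>0$,
$$w(d):=\tau\,[K(q+d)-K(q)]-d=(c+o(1))|d|^p\qquad(d\to0).\tag{1}$$
The oracle rule is then $s^\star(x)=\mathbb 1\{x\ge t^\star\}$, where $\mathbb E[\eta s^\star]=q$.

The smooth case is $p=2$. It arises when $\eta$, as a function of the score's quantile, has a derivative $\dot\eta>0$ at $t^\star$. Then $\tau=\eta(t^\star)$ and $c=\dot\eta/(2\tau^2)$.

**Definition 2.3.** $P$ is *binned* if $\mathcal S$ is finite, all scores have positive mass, $\eta$ is strictly increasing, and the oracle randomizes. That is, the oracle rule $s^\star$ equals $1$ above some score $x^\star$, equals $\theta\in(0,1)$ at $x^\star$, and equals $0$ below it. We put $\tau=\eta(x^\star)$ and $\delta=P(X=x^\star,Y=1)$.

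In both cases, let
$$\psi=\eta s^\star-q,\qquad \sigma_X^2=\mathbb E\psi^2,\qquad \sigma_Y^2=\mathbb E[\eta(1-\eta)(s^\star)^2],\qquad \sigma^2=\sigma_X^2+\sigma_Y^2 .$$

The *excess* of an algorithm is the $(1-\beta)$-quantile of $C_P(\hat\pi)-mK(q)$. For $\beta=\frac12$ it is the median. The mean is unsuitable, since it rewards returning an empty list with probability $\alpha$. We normalize by
$$\mathcal E_n=\frac{\tau\sqrt n}{m}\times\text{excess}.$$

Finally, $Z$ is standard normal, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $r=z_\alpha+z_\beta>0$. We write $P\xi$ for $\mathbb E_P\xi$. Unmarked norms and inner products are those of $L^2(P)$.

## 3 Impossibility of Shorter Shortlists with Marginal Guarantees

The bounds in this section hold even for algorithms that are tailored to $P$ and only need to be valid on monotone distributions. Proofs are in Appendix A.

Let $\bar p=p/(p-1)$ and $\|Z\|_{\bar p}=(\mathbb E|Z|^{\bar p})^{1/\bar p}$, so that $\|Z\|_2=1$. For $0<\kappa<\infty$, define
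$$\Gamma(\kappa)=\min_{0\le\lambda\le1}\left\{r\sqrt{\sigma_Y^2+(1-\lambda)^2\sigma_X^2}+c\left(\frac{\lambda\sigma_X}{\|Z\|_{\bar p}\sqrt\kappa}\right)^{p}\right\}.\tag{2}$$
This function decreases strictly from $\Gamma(0):=r\sigma$ to $\Gamma(\infty):=r\sigma_Y$.

**Theorem 3.1.** *Let $P$ be regular of order $p$, and let $m/n^{1/p}\to\kappa\in[0,\infty]$. Every valid algorithm has $\liminf\mathcal E_n\ge\Gamma(\kappa)$.*

In (2), $\lambda$ is the share of the composition error that the policy cancels by moving its threshold with the pool. The first term is the remaining safety margin. The second is the cost of moving the threshold.

For a binned classifier, adjustments within the boundary bin are free. Let $\mathcal G$ be the set of functions $g:\mathcal S^M\to[0,1]$ with $\mathbb Eg(X_2,\dots,X_m)=\theta$. Define
$$(Tg)(x)=\sum_{j=2}^m\big(\mathbb E[g\mid X_j=x]-\theta\big),\qquad \sigma_m=\min_{g\in\mathcal G}\|\psi+\delta\,Tg\|.\tag{3}$$

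**Proposition 3.2.** *Let $P$ be binned and $\Delta=\delta\min(\theta,1-\theta)$. If $\sigma_X>0$, then $\sigma_m<\sigma_X$ for every $m\ge2$. Moreover, $\sigma_m=0$ whenever $m\ge1+2/\Delta^2$.*

**Theorem 3.3.** *Let $P$ be binned. Let $m$ be fixed, or let $m\to\infty$ and read $\sigma_m$ as $0$. Every valid algorithm has $\liminf\mathcal E_n\ge r\sqrt{\sigma_Y^2+\sigma_m^2}$.*

Two benchmarks help to interpret these constants.

**Proposition 3.4.** *Let $P$ be regular or binned, and let $m_n$ be arbitrary.*

*(i) Suppose an algorithm also receives $N$ unlabeled scores, with $N/n\to\zeta<\infty$, is valid over the two samples jointly, and returns pool-independent policies. Then*
$$\liminf\mathcal E_n\ge r\sqrt{\sigma_Y^2+\sigma_X^2/(1+\zeta)}.$$

*(ii) A valid algorithm has $\liminf\mathcal E_n\ge r\sigma_Y$ even if it is told the law of $X$.*

## 4 Screening Algorithms with Optimal Excess

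One procedure attains the bounds of Theorems 3.1 and 3.3. Its input is a *design*, which consists of a bounded function $\xi(x,y)$ and policies $(\pi_u)_{u\in[-1,1]}$ whose shortlisting probabilities are nondecreasing in $u$.

**Algorithm 1 (Pool-Adjusted Selection).**

1. Set aside $\lceil\sqrt n\rceil$ examples as a pilot. Let $\hat P$ be the empirical law of the remaining $n_1$ examples.
2. Choose $\xi$ from the pilot alone, and $(\pi_u)$ from all the data.
3. Put $\Lambda=4\ln(32n^3/\alpha)/n_1$. Let $\mathcal B$ contain the laws $P'$ with
$$|P'(A)-\hat P(A)|^2\le\Lambda\max\{P'(A),\hat P(A)\}$$
for every $A=I\times\{y\}$, where $I$ is an interval and $y\in\{0,1\}$.
4. Let $\epsilon(P')$ be the $(1-\alpha+\alpha/n)$-quantile of the average of $\xi-P'\xi$ over $n_1$ independent draws from $P'$. Put
$$\mathcal C=\{P'\in\mathcal B:(\hat P-P')\xi\le\epsilon(P')\}.$$
5. Return $\pi_u$ for the smallest multiple $u$ of $1/n$ such that $Q_{P'}(\pi_u)\ge k$ for all $P'\in\mathcal C$. If there is none, or if the design is undefined or $n_1=0$, shortlist everyone.

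**Proposition 4.1.** *Algorithm 1 is valid for every design.*

**A Design for Continuous Scores.** Let $I(y)=\{x:\hat P(X>x,Y=1)<y\}$. This is the smallest upper interval with empirical qualified mass at least $y$, when one exists. For a function $D$ of $M$ scores, the policy $\pi_u$ shortlists candidate $i$ if
$$X_i\in I\big(u-D((X_j)_{j\ne i})\big).\tag{4}$$

Let $t_0$ be the largest threshold whose qualified mass in the pilot is at least $q$. Let $\tilde\eta$ be a $[0,1]$-valued isotonic least-squares fit to the pilot, and put $h(x)=\tilde\eta(x)\mathbb 1\{x\ge t_0\}$. For a weight $\hat\lambda$ chosen from the pilot, the *linear design* is
$$\xi=Y\,\mathbb 1\{X\ge t_0\}-\hat\lambda h(X),\qquad D=\hat\lambda\Big(\frac1M\sum_{j\ne i}h(X_j)-\hat Ph\Big).\tag{5}$$
It raises the bar in strong pools and lowers it in weak ones. Since $h$ is nondecreasing, every shortlist is a top segment of the ranking.

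**Theorem 4.2.** *In the setting of Theorem 3.1, the infimum of $\limsup\mathcal E_n$ over valid algorithms equals $\Gamma(\kappa)$. More precisely:*

*(i) For $p=2$, the linear design with a data-driven $\hat\lambda$ has $\mathcal E_n\to\Gamma(\kappa)$ for every such $P$ and every $\kappa\in[0,\infty]$. It uses no knowledge of $P$.*

*(ii) For any $p$, the linear design attains $\Gamma(0)$ with $\hat\lambda=0$ when $\kappa=0$, and attains $\Gamma(\infty)$ with $\hat\lambda=1$ when $\kappa=\infty$.*

*(iii) For any $p$ and $0<\kappa<\infty$, nonlinear designs tailored to $P$ come arbitrarily close to $\Gamma(\kappa)$.*

**A Design for Binned Scores.** Let tildes denote quantities computed from the empirical law $\tilde P$ of the pilot. Put $M'=\min\{M,\lceil3/\tilde\Delta^2\rceil\}$, and let $\tilde g$ solve (3) for $\tilde P$ with $M'$ arguments. Define $g_u=\tilde g+u(1-\tilde g)$ for $u\ge0$, and $g_u=(1+u)\tilde g$ for $u<0$.

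The policy $\pi_u$ accepts scores above $\tilde x^\star$ and rejects scores below it. It accepts a candidate at $\tilde x^\star$ with probability $g_u$, evaluated on the next $M'$ candidates in cyclic order. We take $\xi=Y\tilde s^\star(X)+\tilde\delta\,(\tilde T\tilde g)(X)$.

**Theorem 4.3.** *In the setting of Theorem 3.3, this design has $\mathcal E_n\to r\sqrt{\sigma_Y^2+\sigma_m^2}$. It uses no knowledge of $P$.*

With $\hat\lambda=0$ or $M'=0$, the same proofs show that pool-independent policies attain $r\sigma$ for any $m_n$.

## 5 Comparison with Calibrated Subset Selection

**How far is CSS from optimal?**

**Proposition 5.1.** *For regular $P$ and any $m_n$, CSS has $\mathcal E_n\to\sqrt{\ln(2/\alpha)/2}+z_\beta\sqrt{q(1-q)}$.*

The default experiments in [1] use $m=100$, $k=5$, $n=10^4$ and $\alpha=0.1$. These values correspond to $q=0.05$ and $m/\sqrt n=1$, which is the critical scale.

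As an illustration, take $X$ uniform, $\eta(x)=x$ and $\beta=\frac12$. Then $c=5/9$, $\sigma_Y^2\approx0.00127$ and $\sigma_X^2\approx0.0462$. The table evaluates our asymptotic formulas and is not a simulation.

| Algorithm | Limit of $\mathcal E_n$ |
|---|---|
| CSS | 1.224 |
| Best pool-independent algorithm | 0.279 |
| Best algorithm, $m\sim\sqrt n$ | 0.071 |
| Best algorithm, $m\gg\sqrt n$ | 0.046 |

**Can the pool change the rate?** It can, already for $m=2$.

**Proposition 5.2.** *Let $\mathcal S=\{0,1\}$ and $q\le\frac14$. Under $P$, let $Y=X$ and $P(X=1)\in(\frac12,1)$. For any $m_n\ge2$, the optimal excess of a valid algorithm is $\Theta(m/n)$. Valid algorithms that return pool-independent policies have excess $\Omega(m/\sqrt n)$, even with $O(n)$ additional unlabeled scores.*

## 6 Conclusions

We have determined the leading cost of the distribution-free screening guarantee for regular and binned classifiers. The part caused by label noise is unavoidable. The part caused by the unknown score distribution disappears once the pool exceeds a critical size far below $n$.

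The optimality results are asymptotic, with $P$ and $k/m$ fixed, and we have not tried to make Algorithm 1 computationally efficient. For $p\ne2$ inside the critical window, our matching design depends on $P$, although its validity does not. An adaptive design for that case remains to be found.

## Appendix A: Proofs

### A.1 Two Lemmas for the Lower Bounds

Let $\varphi$ be bounded with $\mathbb E\varphi(X)=0$, and let $v$ be Lipschitz on $[0,1]$. Put
$$\ell=1-\frac{\varphi}{\sqrt n},\qquad \eta'=\eta-\frac{\eta(1-\eta)v(\eta)}{\sqrt n},\qquad e=\eta-\ell\eta',\qquad L=\prod_{j=2}^m\ell(X_j).$$
Then $\|e\|_\infty=O(n^{-1/2})$ and
$$\sqrt n\,\mathbb E[es^\star]\to G:=\langle\varphi,\psi\rangle+\mathbb E[\eta(1-\eta)v(\eta)s^\star].$$

**Lemma A.1.** *Suppose $R^2:=\mathbb E\varphi^2+\mathbb E[\eta(1-\eta)v(\eta)^2]<r^2$. For all large $n$, every valid algorithm and every $\nu\ge0$ satisfy*
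$$\frac{\text{excess}}m\ge\nu q-K(q)-\mathbb E\big(\nu L\cdot(\eta-e)(X_1)-1\big)_+.\tag{6}$$

*Proof.* Let $P'$ have score law $\ell\,dP_X$ and regression function $\eta'$. For large $n$, the map $t\mapsto t-t(1-t)v(t)/\sqrt n$ is increasing from $[0,1]$ onto itself. Hence $P'$ is a monotone law, and $\mathbb E_{P'}Y>q$ for large $n$.

The likelihood ratio of one example is
$$\big(1-\varphi(X)/\sqrt n\big)\big(1-(Y-\eta)v(\eta)/\sqrt n\big).$$
The two perturbations are bounded, centered and uncorrelated. By Taylor expansion and the central limit theorem, the log-likelihood ratio of the sample converges to $\mathcal N(-R^2/2,R^2)$ under $P$, and to $\mathcal N(R^2/2,R^2)$ under $P'$.

The event $\{Q_{P'}(\hat\pi)\ge k\}$ has probability at least $1-\alpha$ under $P'$. By the Neyman–Pearson lemma, its probability under $P$ is at least $\Phi(z_\alpha-R)-o(1)$. This exceeds $\beta$ for large $n$, because $R<r$.

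On this event,
$$C_P(\hat\pi)\ge\nu k+C_P(\hat\pi)-\nu Q_{P'}(\hat\pi)=\nu k-\sum_i\mathbb E_P\Big[S_i\Big(\nu\eta'(X_i)\prod_{j=1}^m\ell(X_j)-1\Big)\Big].$$
Each summand is at most the last expectation in (6). The resulting bound holds with probability greater than $\beta$, so it bounds the $(1-\beta)$-quantile. ∎

**Lemma A.2.** *Let $P$ be regular, and let $w^*(t)=\max_d\{td-w(d)\}$ over $d\in[-q,\mathbb EY-q]$.*

*(a) An upper interval $I$ with $y=P(X\in I,Y=1)<\mathbb EY$ has $P(X\in I)=K(y)$.*

*(b) For $t>-1$, we have $\mathbb E((1+t)\eta-\tau)_+=(1+t)q-\tau K(q)+w^*(t)$.*

*(c) $P(\eta=\tau)=0$, and $s^\star=\mathbb 1\{\eta>\tau\}$ almost surely.*

*(d) $0\le w^*(t)\le C|t|^{\bar p}$ for a constant $C$. As $t\to0$, $w^*(t)\sim c^*|t|^{\bar p}$, where $c^*|t|^{\bar p}=\sup_{d\in\mathbb R}\{td-c|d|^p\}$.*

*Proof.* (a) The number $a=\sup_{x\notin I}\eta(x)$ is positive, and $\eta\ge a$ on $I$. So any $s$ with $\mathbb E[\eta s]\ge y$ has $a\,\mathbb E[s-\mathbb 1_I]\ge\mathbb E[\eta(s-\mathbb 1_I)]\ge0$.

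(b) The left side equals
$$\max_s\mathbb E[s((1+t)\eta-\tau)]=\max_y\{(1+t)y-\tau K(y)\}.$$
Substitute $y=q+d$.

(c) Convexity and (1) give $w(d)\ge c_1|d|^p$ on the whole domain, for some $c_1>0$. So, at $t=0$, every maximizing $s$ in (b) has $\mathbb E[\eta s]=q$. Both $\mathbb 1\{\eta>\tau\}$ and $\mathbb 1\{\eta\ge\tau\}$ are maximizers, which gives $\tau P(\eta=\tau)=0$. By (a), $s^\star$ is also a maximizer, so it agrees with them almost surely.

(d) The bound $w(d)\ge c_1|d|^p$ gives the first claim. It also forces the maximizing $d$ to tend to $0$ with $t$, and then (1) gives the second. ∎

### A.2 Proof of Theorem 3.1

We have $\sigma_X>0$, because $0<q<\mathbb EY$. We also have $\sigma_Y>0$. Otherwise $\eta=1$ on $\{s^\star=1\}$, so $w$ would be linear to the left of $0$, contrary to (1).

Fix $a,b$ with $a^2+b^2<r^2$, taking $b=0$ if $\kappa=\infty$. Let $\varphi=b\psi/\sigma_X$. By Lemma A.2(c), we can choose a Lipschitz $v$ such that $v(\eta)$ is arbitrarily close to $as^\star/\sigma_Y$ in $L^2$. Then $R^2$ and $G$ are arbitrarily close to $a^2+b^2$ and $a\sigma_Y+b\sigma_X$, respectively.

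Apply (6) with $\nu=1/\tau$. Convexity of the positive part gives
$$(L(\eta-e)-\tau)_+\le(L\eta-\tau)_+-Le\,\mathbb 1\{L(\eta-e)>\tau\}.$$
Since $L$ has mean $1$ and is independent of $X_1$, Lemma A.2(b) yields
$$\mathcal E_n\ge\sqrt n\,\mathbb E\big[Le\,\mathbb 1\{L(\eta-e)>\tau\}\big]-\sqrt n\,\mathbb Ew^*(L-1).\tag{7}$$
If $b=0$, then $L=1$ and the right side tends to $G$ by Lemma A.2(c). Letting $a\uparrow r$ settles $\kappa=\infty$.

Now let $\kappa<\infty$, so that $M=o(n)$. The variable $\ln L$ is a sum of $M$ independent terms, each of size $O(n^{-1/2})$ and mean $O(1/n)$. By Hoeffding's inequality, $\sqrt{n/M}\ln L$ is uniformly sub-Gaussian. Since $|L-1|\le|\ln L|\exp|\ln L|$, the variable $\sqrt{n/M}\,(L-1)$ has bounded moments of every order. If $\kappa>0$, then $M\to\infty$ and this variable converges in law to $bZ$.

In particular, $L\to1$ in $L^1$, so the first term of (7) tends to $G$. Next, $\sqrt n\,(M/n)^{\bar p/2}=(M/n^{1/p})^{\bar p/2}$. Lemma A.2(d) and uniform integrability therefore give
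$$\sqrt n\,\mathbb Ew^*(L-1)\to c^*\big(\sqrt\kappa\,|b|\,\|Z\|_{\bar p}\big)^{\bar p}.$$

For $\kappa=0$ this limit vanishes, and maximizing $a\sigma_Y+b\sigma_X$ gives $r\sigma$. For $\kappa>0$, substitute $d=\lambda\sigma_X/(\sqrt\kappa\|Z\|_{\bar p})$ in the definition of $c^*$ to obtain
$$\liminf\mathcal E_n\ge\inf_{\lambda\in\mathbb R}\left\{a\sigma_Y+(1-\lambda)b\sigma_X+c\left(\frac{|\lambda|\sigma_X}{\|Z\|_{\bar p}\sqrt\kappa}\right)^p\right\}.$$
By continuity, this holds on the closed disc $a^2+b^2\le r^2$. The expression in braces is affine in $(a,b)$ and convex in $\lambda$. The minimax theorem lets us exchange the maximum over the disc with the infimum. This gives (2), since the minimizing $\lambda$ lies in $[0,1]$. ∎

### A.3 Proof of Proposition 3.2

For small $t>0$, the function $g=\theta-t\psi(X_2)$ belongs to $\mathcal G$. It gives $\sigma_m\le(1-t\delta)\sigma_X$, which proves the first claim.

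For centered $\varphi$, let $\Sigma=\sum_{j=2}^m\varphi(X_j)$, so that $\langle\varphi,Tg\rangle=\mathbb E[g\Sigma]$. We use the quantile duality
$$H(\varphi):=\max_{g\in\mathcal G}\mathbb E[-g\Sigma]=\min_y\mathbb E\big[(1-\theta)(y-\Sigma)_++\theta(\Sigma-y)_+\big].\tag{8}$$
To verify it, note that $\mathbb E[-g\Sigma]=\mathbb E[(g-\theta)(y-\Sigma)]$, which is at most the expectation on the right. Equality holds when $y$ is a $\theta$-quantile of $\Sigma$ and $g=\mathbb 1\{\Sigma<y\}$, completed on $\{\Sigma=y\}$ so as to have mean $\theta$.

Let $\varphi^\star$ be the point of least norm in the compact convex set $\{\psi+\delta Tg:g\in\mathcal G\}$. The projection inequality gives
$$\sigma_m^2=\min_{g\in\mathcal G}\langle\varphi^\star,\psi+\delta Tg\rangle=\langle\varphi^\star,\psi\rangle-\delta H(\varphi^\star).\tag{9}$$

Let $J=\mathbb E|\varphi^\star(X)-\varphi^\star(X')|$, where primes here denote independent copies. Since $|\psi(X)-\psi(X')|\le1$, we have $\langle\varphi^\star,\psi\rangle\le J/2$.

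For independent uniform signs, Khinchin's inequality [14] gives
$$\mathbb E\Big|\sum_{j=1}^M\pm a_j\Big|\ge\Big(\tfrac12\sum_j a_j^2\Big)^{1/2}\ge\frac{\sum_j|a_j|}{\sqrt{2M}}.$$
Applying this to the symmetric summands of $\Sigma-\Sigma'$, we get, for every $y$,
$$\mathbb E|\Sigma-y|\ge\tfrac12\mathbb E|\Sigma-\Sigma'|\ge\tfrac J2\sqrt{M/2}.$$
By (8) and (9), $\sigma_m^2\le\frac J2\big(1-\Delta\sqrt{M/2}\big)$. This is nonpositive when $M\ge2/\Delta^2$. ∎

### A.4 Proof of Theorem 3.3

Fix $a,b\ge0$ with $a^2+b^2<r^2$. Take $\varphi=b\varphi^\star/\sigma_m$ and $v(\eta)=as^\star/\sigma_Y$, setting either to zero if its denominator vanishes. A Lipschitz $v$ exists because $\eta$ is injective on a finite set. In every case, either $m$ is fixed or $\varphi=0$. Hence $L=1-\Sigma/\sqrt n+O(1/n)$ uniformly.

Let $y$ attain (8), and put
$$\nu=\frac{1+y/\sqrt n}{\tau-e(x^\star)},\qquad U=\nu L\cdot(\eta-e)(X_1)-1.$$
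Since $\mathbb E[s^\star U]=\nu(q-\mathbb E[es^\star])-K(q)$, the right side of (6) equals
$$\nu\,\mathbb E[es^\star]-\mathbb E[U_+-s^\star U].$$

If $X_1\ne x^\star$ and $n$ is large, then $U$ has the sign of $\eta(X_1)-\tau$, so $U_+-s^\star U=0$. If $X_1=x^\star$, then $U=(y-\Sigma)/\sqrt n+O(1/n)$ and $U_+-s^\star U=(1-\theta)U_++\theta(-U)_+$.

Using $\tau P(X=x^\star)=\delta$, and then (9), we obtain
$$\liminf\mathcal E_n\ge G-\delta H(\varphi)=a\sigma_Y+b\sigma_m .$$
Maximizing over $(a,b)$ completes the proof. ∎

### A.5 Proof of Proposition 3.4

(i) The unlabeled scores add $\zeta\,\mathbb E\varphi^2$ to $R^2$ in Lemma A.1. A pool-independent policy with rule $s$ has $Q_{P'}=m\,\mathbb E[s(\eta-e)]$, so (6) holds with $L$ replaced by $1$. Sections A.2 and A.4, the latter with $\Sigma=y=0$, then give $\liminf\mathcal E_n\ge G$. Take $\varphi=b\psi/\sigma_X$ (or $0$ if $\sigma_X=0$) and $v$ as before, and maximize $a\sigma_Y+b\sigma_X$ subject to $a^2+(1+\zeta)b^2<r^2$.

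(ii) With $\varphi=0$, the laws $P$ and $P'$ have the same score distribution. Revealing it leaves the proofs with $b=0$ unchanged. ∎

### A.6 Proof of Proposition 4.1

We use the relative Vapnik–Chervonenkis inequalities [15, Theorem 5.1]. For a class of sets with at most $B$ traces on any $2n_1$ points, each of
$$\sup_A\frac{P(A)-\hat P(A)}{\sqrt{P(A)}},\qquad\sup_A\frac{\hat P(A)-P(A)}{\sqrt{\hat P(A)}}$$
exceeds $2\sqrt{\ln(4B/a)/n_1}$ with probability at most $a$.

Our class has $B\le4n^2$. Taking $a=\alpha/(2n)$ shows that the true law, whatever it is, lies outside $\mathcal B$ with probability at most $\alpha/n$. Given the pilot, it fails the test in step 4 with probability at most $\alpha-\alpha/n$. If neither happens, it lies in $\mathcal C$, and step 5 guarantees quality at least $k$. Shortlisting everyone also does so when $\mathbb EY\ge q$. ∎

### A.7 Two Lemmas for the Upper Bounds

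From here through Section A.10, statements about the calibration data hold with probability tending to one. Limits of random quantities are in probability unless stated otherwise. Error terms are uniform over $P'\in\mathcal B$, and we may assume $P\in\mathcal B$. The symbols $\mathbb E$ and $\mathbb E'$ integrate only over the pool, under $P$ and $P'$. We put $F(P',u)=Q_{P'}(\pi_u)/m$.

For the sets in step 3, the definition of $\mathcal B$ implies
$$|P'(A)-\hat P(A)|\le\sqrt{\Lambda\hat P(A)}+\Lambda.\tag{10}$$
Consequently, $(P'-\hat P)f$ and $(P'-P)f$ are $O(V\sqrt\Lambda)$ whenever $f(\cdot,0)$ and $f(\cdot,1)$ have supremum norm and total variation at most $V$.

**Lemma A.3.** *Suppose $\xi(\cdot,0)$ and $\xi(\cdot,1)$ have supremum norm and variation $O(1)$, and $\operatorname{Var}_P\xi\to s^2$. Let $W=z_\alpha s/\sqrt n-(\hat P-P)\xi$. Then*
$$(P-P')\xi\le W+o_P(n^{-1/2})\qquad\text{for all }P'\in\mathcal C.$$
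*Moreover, $\sqrt n\,W$ converges in law to $\mathcal N(z_\alpha s,s^2)$, whose $(1-\beta)$-quantile is $rs$.*

*Proof.* The consequence of (10), applied to $\xi$ and $\xi^2$, gives $\operatorname{Var}_{P'}\xi\to s^2$ uniformly. Hence $\sqrt n\,\epsilon(P')\to z_\alpha s$ uniformly, by the Berry–Esseen theorem if $s>0$ and by Chebyshev's inequality if $s=0$.

For $P'\in\mathcal C$, we have $(P-P')\xi\le\epsilon(P')-(\hat P-P)\xi$, which gives the first claim. The same two tools, applied conditionally on the pilot, give the limit law. ∎

**Lemma A.4.** *Let $P$ be regular of order $p$. Let $t_0$, $\hat\lambda$ and a nondecreasing $h:\mathcal S\to[0,1]$ depend only on the pilot, with*
$$P(X\ge t_0,Y=1)=q+O_P(n^{-1/4}),\qquad\|h-\eta s^\star\|\to0,\qquad\hat\lambda\to\lambda.$$
*Use $\xi$ from (5) and the policies (4), with any $D$ that satisfies, for some $\gamma\in(0,\frac14)$ and $\omega\ge0$:*

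*(a) $|D|\le1$ and $P'(|D|>n^{-\gamma})\le1/n$;*

*(b) $\mathbb E'D-\mathbb ED=\hat\lambda(P'-P)h+o_P(n^{-1/2})$;*

*(c) $\sqrt n\,\mathbb E|D-\mathbb ED|^p\to\omega$.*

*Then $\limsup\mathcal E_n\le r\sqrt{\sigma_Y^2+(1-\lambda)^2\sigma_X^2}+c\,\omega$.*

*Proof.* Let $\chi=Y\mathbb 1\{X\ge t_0\}$. Since $\xi\to Ys^\star-\lambda\eta s^\star$ in $L^2$, Lemma A.3 applies with $s^2=\sigma_Y^2+(1-\lambda)^2\sigma_X^2$.

*Step 1: local accuracy.* Let $|y-q|\le3n^{-\gamma}$. There are almost surely no ties, so $\hat P(I(y)\times\{1\})=y+O(1/n)$. The upper intervals $I(y)$ and $[t_0,1]$ therefore differ by an interval of empirical qualified mass $O(n^{-\gamma})$. Applying (10) to that interval gives, uniformly in $y$,
$$P'(I(y)\times\{1\})=y+(P'-\hat P)\chi+o_P(n^{-1/2}).\tag{11}$$

*Step 2: a policy that passes.* A candidate is independent of the other $M$ scores. By (11), (a) and (b), uniformly over $|u-q|\le2n^{-\gamma}$,
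$$F(P',u)=u-\mathbb ED+(P-\hat P)\chi+(P'-P)\xi+o_P(n^{-1/2}).$$
Choose a grid point
$$u_0=q+\mathbb ED-(P-\hat P)\chi+W+o_P(n^{-1/2}),$$
with the last term large enough to absorb the errors in the previous display and in Lemma A.3. By (a), $|u_0-q|\le2n^{-\gamma}$. Hence $F(P',u_0)\ge q$ throughout $\mathcal C$, and the returned policy has size at most $C_P(\pi_{u_0})$.

*Step 3: its size.* On $\{|D|\le n^{-\gamma}\}$, Eq. (11) shows that $I(u_0-D)$ has qualified mass $q+d$ under $P$, where
$$d=W-(D-\mathbb ED)+o_P(n^{-1/2}).$$
Here $d\to0$ uniformly. By Lemma A.2(a), the total mass of this interval is $K(q)+(d+w(d))/\tau$. The complementary event contributes $O(1/n)$.

Since $p>1$, we have $n^{1/(2p)}W\to0$. Minkowski's inequality, (c) and (1) now bound the average of $w(d)$ by $(c\,\omega+o_P(1))/\sqrt n$. Thus
$$\frac{\tau\sqrt n}m\big(C_P(\pi_{u_0})-mK(q)\big)\le\sqrt n\,W+c\,\omega+o_P(1).$$
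Taking quantiles completes the proof. ∎

### A.8 Proof of Theorem 4.2

By Theorem 3.1 and Proposition 4.1, only the upper bounds remain.

The pilot quantities in (5) meet the hypotheses of Lemma A.4. For $t_0$, this follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. For $h$, bounded monotone functions form a Glivenko–Cantelli class that contains $\eta$. So the excess square loss $\|\tilde\eta-\eta\|^2$ of the isotonic fit tends to zero.

For the linear design, (b) holds exactly. Also $\mathbb E'D=O(\sqrt\Lambda)$. So Hoeffding's inequality gives (a) whenever $\hat\lambda/\sqrt M$ is bounded by a negative power of $n$.

*Part (ii).* If $\hat\lambda=0$, then $D=0$. If $\hat\lambda=1$ and $\kappa=\infty$, then $M^{-1/2}=o(n^{-1/(2p)})$, and Hoeffding's inequality gives $\mathbb E|D-\mathbb ED|^p=O(M^{-p/2})=o(n^{-1/2})$. In both cases, Lemma A.4 applies with $\omega=0$.

*Part (i).* Let $\tilde\sigma_X^2$ be the pilot variance of $h$, and let $\tilde\sigma_Y^2=(q(1-q)-\tilde\sigma_X^2)_+$. Both are consistent, by the Glivenko–Cantelli property and the identity $\sigma^2=q(1-q)$.

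Let $\tilde K(y)$ be the pilot mass of the smallest upper interval whose qualified mass in the pilot is at least $y$. The DKW inequality, Lemma A.2(a) and the Lipschitz continuity of $K$ near $q$ give $\tilde K=K+O_P(n^{-1/4})$, uniformly near $q$. With $t=n^{-1/10}$, Eq. (1) then gives
$$\tilde c:=\frac{\tilde K(q+t)+\tilde K(q-t)-2\tilde K(q)}{t\,[\tilde K(q+t)-\tilde K(q-t)]}\to c.$$

Let $\hat\lambda$ minimize, over $[0,1]$,
$$r\sqrt{\tilde\sigma_Y^2+(1-\lambda)^2\tilde\sigma_X^2}+\tilde c\,\lambda^2\tilde\sigma_X^2\sqrt n/M .$$
Comparison with $\lambda=0$ gives $\tilde c\,\hat\lambda^2\tilde\sigma_X^2\sqrt n/M\le r\hat\lambda\tilde\sigma_X$. Hence $\hat\lambda/\sqrt M=O(n^{-1/4})$, and (a) holds.

The quantity in (c) is $\hat\lambda^2\operatorname{Var}_P(h)\sqrt n/M$. If $\kappa=0$, the same comparison gives $\hat\lambda\to0$ and $\omega=0$. If $\kappa\in(0,\infty]$, the objective converges uniformly to a strictly convex function with minimum $\Gamma(\kappa)$. So $\hat\lambda$ converges to its minimizer $\lambda$, and $\omega=\lambda^2\sigma_X^2/\kappa$. In each case, Lemma A.4 gives $\Gamma(\kappa)$.

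*Part (iii).* Let $g:\mathbb R\to\mathbb R$ be odd, smooth and compactly supported. Take $t_0=t^\star$, $h=\eta s^\star$, and
$$D=\frac1{\sqrt M}\,g\Big(\frac1{\sqrt M}\sum_{j\ne i}\psi(X_j)\Big),\qquad\hat\lambda=\lambda_g:=\mathbb Eg'(\sigma_XZ)=\frac{\mathbb E[Zg(\sigma_XZ)]}{\sigma_X}.$$
Since $M\asymp n^{1/p}$, condition (a) holds. The central limit theorem gives (c), with $\omega=\kappa^{-p/2}\mathbb E|g(\sigma_XZ)|^p$.

For (b), replace the $M$ coordinates one at a time, as in Lindeberg's method:
$$\mathbb E'D-\mathbb ED=\frac1{\sqrt M}\sum_{j=1}^M\mathbb E_{V_j}\Big[(P'-P)\,g\big(V_j+\psi(\cdot)/\sqrt M\big)\Big].$$
Here $V_j$ is the normalized sum of the other $M-1$ terms, each drawn from $P$ or $P'$.

The function $g(V_j+\psi/\sqrt M)-g(V_j)-g'(V_j)\psi/\sqrt M$ has supremum norm and variation at most $\|g''\|_\infty/M$. This is because $\psi$ is monotone with values in $[-q,1-q]$. Therefore
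$$\mathbb E'D-\mathbb ED=\Big(\frac1M\sum_j\mathbb E_{V_j}g'(V_j)\Big)(P'-P)h+O\big(\sqrt{\Lambda/M}\big).$$

Each $V_j$ has mean $O(\sqrt{M\Lambda})$ and variance $\sigma_X^2+O(\sqrt\Lambda+1/M)$. The Berry–Esseen theorem gives $\mathbb E_{V_j}g'(V_j)=\lambda_g+O(\sqrt{M\Lambda}+M^{-1/2})$. This error decays polynomially in $n$, while $(P'-P)h=O(\sqrt\Lambda)$. So (b) holds.

Finally, let $\lambda$ attain (2), and let $g(\sigma_XZ)$ approach
$$\lambda\sigma_X\operatorname{sign}(Z)\,|Z|^{\bar p-1}\big/\,\mathbb E|Z|^{\bar p}$$
in $L^p$. Hölder's inequality gives $\lambda_g\to\lambda$, and $\omega\to\big(\lambda\sigma_X/(\|Z\|_{\bar p}\sqrt\kappa)\big)^p$. The bound of Lemma A.4 thus approaches $\Gamma(\kappa)$. ∎

### A.9 Proof of Theorem 4.3

Laws are now vectors of fixed dimension, and $\tilde P-P=O_P(n^{-1/4})$. So $\tilde P$ is binned with $\tilde x^\star=x^\star$, and $M'$ is bounded. Either $M'=M$ or $M\ge M'\ge2/\Delta^2$. In both cases $\sigma_{M'+1}=\sigma_m$, by Proposition 3.2.

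For each number of arguments, the minimum in (3) is continuous at $P$. Indeed, the objective is jointly continuous in the law and in $g$. Moreover, a function with mean $\theta+o(1)$ can be given any prescribed mean $\theta+o(1)$ by a vanishing mixture with $0$ or $1$.

By the law of total variance, $\operatorname{Var}_{\tilde P}\xi=\tilde\sigma_Y^2+\tilde\sigma_{M'+1}^2$. Since $\xi$ is bounded, Lemma A.3 applies with $s^2=\sigma_Y^2+\sigma_m^2$.

The quality per candidate is
$$F(P',u)=P'(X>x^\star,Y=1)+P'(X=x^\star,Y=1)\,\mathbb E'g_u .$$
This is a polynomial of bounded degree in $P'$, whose coefficients are bounded and Lipschitz in $u$. By the product rule, its gradient at $(\tilde P,0)$ is $\xi$ plus a constant. Since $P'-P=O(\sqrt\Lambda)$, we get, uniformly over $|u|\le n^{-1/5}$,
$$F(P',u)=F(P,u)+(P'-P)\xi+o_P(n^{-1/2}).$$

We have $F(\tilde P,0)=q$, so $F(P,0)=q+O_P(n^{-1/4})$. The function $F(P,\cdot)$ is piecewise linear, with slopes tending to $\delta\theta>0$ and $\delta(1-\theta)>0$. By Lemma A.3, there is therefore a grid point $u_0=O_P(n^{-1/4})$ such that
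$$F(P,u_0)=q+W+o_P(n^{-1/2})\qquad\text{and}\qquad F(P',u_0)\ge q\ \text{ for all }P'\in\mathcal C.$$

The policy $\pi_{u_0}$ differs from the oracle only at $x^\star$, where $\eta=\tau$. Hence $C_P(\pi_{u_0})-mK(q)=m(F(P,u_0)-q)/\tau$. The returned policy is no larger, so $\limsup\mathcal E_n\le rs$. Theorem 3.3 gives the reverse inequality. ∎

### A.10 Proof of Proposition 5.1

Let $\hat P$ be the empirical law of all $n$ examples. CSS shortlists the scores in $I(q+\epsilon)$, where $\epsilon=\sqrt{\ln(2/\alpha)/(2n)}$. By (11) with $t_0=t^\star$, this interval has qualified mass $q+d$, where
$$d=\epsilon-(\hat P-P)(Ys^\star)+o_P(n^{-1/2}).$$
Its total mass is $K(q)+(d+w(d))/\tau$, and $w(d)=o_P(n^{-1/2})$. Since $Ys^\star$ is Bernoulli$(q)$, the central limit theorem gives the claim. ∎

### A.11 Proof of Proposition 5.2

Here $P$ is binned, with $\tau=1$, $K(q)=q$ and $\sigma_X>0$. The claim about pool-independent policies follows from Proposition 3.4(i).

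*Upper bound.* Let $\hat\rho$ be the frequency of $X=1$ among the $n$ examples. Put
$$\epsilon^2=\frac{\ln(4/\alpha)}{2n},\qquad a=\frac{\ln(2/\alpha)}n,\qquad\bar q=\frac{q+a}{1-4\epsilon^2}.$$
Shortlist everyone unless $4\epsilon^2<1$, $\hat\rho\ge\max(\frac12,2\bar q)$, and no example equals $(1,0)$. If all three conditions hold, shortlist candidate $i$ with probability
$$X_i\,\bar q\,(2\hat\rho-X_{i+1})/\hat\rho^2\in[0,1],$$
with indices taken cyclically.

Under any law $P'$ with $P'(X=1)=\rho'$, the size per candidate of this policy is
$$\bar q\,\big(1-(\rho'-\hat\rho)^2/\hat\rho^2\big).\tag{12}$$
By Hoeffding's inequality, $|\rho'-\hat\rho|>\epsilon$ has probability at most $\alpha/2$. If $P'(X=1,Y=0)>a$, then seeing no example $(1,0)$ has probability at most $\exp(-na)=\alpha/2$.

Outside these events, whenever the policy is used, (12) is at least $q+a$, and unqualified candidates account for at most $a$ of it. So the algorithm is valid. Under $P$, the three conditions hold with probability tending to one, and (12) is at most $\bar q=q+O(1/n)$.

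*Lower bound.* Choose $t\in(0,1)$ with $\alpha/(1-t)<1-\beta$. Let $P'$ agree with $P$ except that $\eta'(1)=1-t/n$. The probability of any sample under $P'$ is at least $(1-t/n)^n\ge1-t$ times its probability under $P$.

A valid algorithm therefore has $Q_{P'}(\hat\pi)\ge k$ with probability at least $1-\alpha/(1-t)>\beta$ under $P$. On that event,
$$C_P(\hat\pi)=C_{P'}(\hat\pi)\ge\frac k{1-t/n}\ge k+\frac{qtm}n .\qquad∎$$
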